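# An Exact Minimax Reformulation for Federated Multi-Level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level compositional problems are usually solved by special-purpose algorithms, designed and analyzed anew for each distributed setting. We prove that every smooth $K$-level problem with heterogeneous workers is exactly equivalent to an ordinary federated nonconvex-strongly-concave minimax problem. Each worker evaluates its part with at most two first-order queries per level. The reformulation needs no convexity, no second derivatives and no accuracy-dependent penalty, and its condition number is an absolute constant. Minimax algorithms therefore solve multi-level problems with level-independent rates and keep their linear speedup. We also prove that the maximization cannot be removed: any loss that is shared by the workers and evaluates the first level at boundedly many points has an error floor under heterogeneity, however many auxiliary variables it uses.

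## 1. Introduction

We study the federated stochastic multi-level compositional problem

$$\min_{x\in\mathbb R^{d_0}}\Phi(x)=F^{(K)}\circ\cdots\circ F^{(1)}(x),\qquad F^{(k)}=\frac1N\sum_{n=1}^N F_n^{(k)}.\tag{1}$$

Here $K\ge2$, $d_K=1$, and only worker $n$ can sample $F_n^{(k)}=\mathbb E[F_n^{(k)}(\cdot;\xi)]:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$.

Since $\Phi$ is not an average of local objectives, the standard theory of federated optimization does not apply. Gao (2024a) traced the difficulty to the use of local Jacobians and proposed tracking the inner values forward and the Jacobian-vector products backward. The resulting guarantee is $O(N^{-1}\epsilon^{-3})$ samples per worker and $O(\epsilon^{-2})$ rounds. Like other analyses in this area, it concerns one algorithm, and a change of network or estimator calls for a new proof. This raises a more basic question: **can Eq. (1) be rewritten, once and exactly, as a problem that federated learning already knows how to solve?**

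We show that this is possible with a minimax problem and impossible with a minimization problem. Our contributions are as follows.

- We construct local functions $\Psi_n$, affine in the levels of worker $n$, such that
$$\Phi(x)=\min_{h,v}\ \max_{u,w}\ \frac1N\sum_{n=1}^N\Psi_n(x,h,v,u,w).$$
They are $O(K^2)$-smooth and $\Omega(K^2)$-strongly concave in $(u,w)$. Every $\epsilon$-stationary point of the minimax problem gives an $O(\sqrt K\epsilon)$-stationary point of $\Phi$.
- We prove that no shared, locally evaluated loss reduces Eq. (1) to pure minimization, even for two noise-free levels.
- We recover the rates of Gao (2024a) with polynomial dependence on $K$ and no heterogeneity assumption. For bounded inner levels, existing minimax theorems also give linear speedup without mean-square smoothness, as well as decentralized and finite-sum guarantees. Compositional minimax problems reduce in the same way.

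## 2. Related Work

### 2.1. Stochastic and Federated Compositional Optimization

The exponent in the first multi-level rates grew with $K$ (Yang et al., 2019). Nested variance reduction achieves $O(\epsilon^{-3})$ samples on one machine (Zhang & Xiao, 2021; Jiang et al., 2022). Without mean-square smoothness, Jiang et al. (2026) obtain $O(\epsilon^{-4})$ on one machine. Their batch-free method assumes bounded function values.

In the distributed setting, Gao (2024b) treats homogeneous decentralized workers. Tarzanagh et al. (2023) use multi-sequence stochastic approximation, with a direction built from products of local Jacobians. Gao (2024a) treats Eq. (1) under bounded heterogeneity, with constants that are exponential in $K$ even for 1-Lipschitz levels. We do not use the theorems of these papers.

### 2.2. Reformulations of Nested Problems

When the outer functions are convex, conjugation turns a nested expectation into a saddle problem (Dai et al., 2017; Zhang & Lan, 2020). Penalty reformulations, such as those of Carreira-Perpiñán & Wang (2014) and Kwon et al. (2023), become exact only as the penalty tends to infinity.

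The closest precursor of our construction is the exact augmented Lagrangian of Di Pillo & Grippo (1979), which adds squared optimality residuals to a Lagrangian. Its gradient involves second derivatives, and it is not an average over workers. We combine their idea with three known devices:

- the Lagrangian form of backpropagation (LeCun, 1988);
- dualization of a squared expectation (Dai et al., 2017);
- the Moreau-envelope gap, used in bilevel optimization by Liu et al. (2024).

What is new is that this combination is globally exact with fixed parameters and first-order smoothness alone.

Our impossibility proof uses the linearity of an expected loss in the population, as in the theory of elicitation (Lambert et al., 2008). It embeds paths in a continuous landscape in the manner of Hirsch et al. (1989) and Vavasis (1993).

## 3. A Federated Minimax Reformulation

### 3.1. Problem Setup

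Matrix norms are operator norms.

**Assumption 3.1.** Every $F_n^{(k)}$ is 1-Lipschitz and has a 1-Lipschitz Jacobian. Moreover, $\Phi(0)-\inf\Phi\le\Delta$.

The unit constants are a normalization. For general constants $C$ and $L$, replace $F_n^{(k)}$ by $s_kF_n^{(k)}(\cdot/s_{k-1})$, where $s_k=C^{-k}L\max_{1\le j\le K}C^{j-2}$. This multiplies gradient norms by $C^{-K}$.

**Assumption 3.2.** Sampled values and Jacobians are unbiased and have mean-square error at most $\sigma^2$.

The next two assumptions are used only where stated.

**Assumption 3.3.** For all $n,k,a,b$, we have $\mathbb E\|\nabla F_n^{(k)}(a;\xi)\|^2\le1$ and $\mathbb E\|\nabla F_n^{(k)}(a;\xi)-\nabla F_n^{(k)}(b;\xi)\|^2\le\|a-b\|^2$.

**Assumption 3.4.** There is $B\ge1$ such that $\mathbb E\|F_n^{(k)}(a;\xi)\|^2\le B^2$ for all $n,a$ and $k<K$.

An instance has *heterogeneity at most $\delta$* if each $F_n^{(k)}$ and its Jacobian are everywhere within $\delta$ of $F^{(k)}$ and its Jacobian.

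### 3.2. Heterogeneity Rules Out Minimization

The simplest reduction would give every worker a loss, possibly with auxiliary variables, and minimize the average. We formalize this for two levels.

**Definition 3.5.** A *$q$-local loss* consists of a set $\mathcal S$, a read-out map $X:\mathcal S\to\mathbb R^{d_0}$, and a real-valued rule $\mathcal J(z;F^{(1)},F^{(2)})$ with the following property. For each $z\in\mathcal S$ there are $q$ points such that $\mathcal J(z;\cdot)$ is unchanged when $F^{(1)}$ is replaced by a map that agrees with it near those points. The federated objective is

$$\bar{\mathcal J}(z)=\frac1N\sum_n\mathcal J(z;F_n^{(1)},F_n^{(2)}).$$

The rule may use derivatives of any order, any number of auxiliary variables, and arbitrarily large penalties. The average of local compositions is 1-local, and so is the quadratic penalty method with a shared inner variable.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For every $q\ge1$ and $\delta\in(0,1]$ there are $N,d_0,d_1$ such that every $q$-local loss fails on some noise-free two-level instance that satisfies Assumption 3.1 with $\Delta=1$ and has heterogeneity at most $\delta$. Namely, either $\bar{\mathcal J}$ is unbounded below, or it has a minimizing sequence $(z_i)$ with*

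$$\|\nabla\Phi(X(z_i))\|\ge c\,\delta^2/q^3\quad\text{for all }i.$$

The proof is in Appendix A. Gao (2024a, Theorem 3.5) found a nonvanishing term in the upper bound for one algorithm. Theorem 3.6 is a lower bound for a whole class of objectives, regardless of how they are minimized. It uses many workers, and it does not cover rules that depend on the worker's index.

### 3.3. Our Reformulation

**Key Idea.** Let $h=(h_1,\dots,h_{K-1})$ and $v=(v_1,\dots,v_{K-1})$, with $h_k,v_k\in\mathbb R^{d_k}$ and $h_0=x$. Define the local residual and Lagrangian by

$$r_n(x,h)=\big(F_n^{(k)}(h_{k-1})-h_k\big)_{k<K},\qquad \mathcal L_n(x,h,v)=F_n^{(K)}(h_{K-1})+\langle v,r_n(x,h)\rangle.$$

Dropping the subscript $n$ denotes the average over workers. The unique critical point of $\mathcal L(x,\cdot,\cdot)$ is

$$h_k^*=F^{(k)}(h_{k-1}^*),\qquad v_k^*=\nabla F^{(k+1)}(h_k^*)^Tv_{k+1}^*,$$

with $h_0^*=x$ and $v_K^*=1$. These are the two recursions that Gao (2024a) tracks.

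This point is a saddle of $\mathcal L$. Adding multiples of $\|r\|^2$ and $\|\nabla_h\mathcal L\|^2$ makes it a minimum, but neither term is an average over workers. We obtain the first term by maximizing over a multiplier $w$. We replace the second by the decrease of $\mathcal L$ that a penalized displacement $u$ can achieve.

**Construction.** Let $u,w$ have the same shape as $h$, and set $u_0=0$. Worker $n$ holds

$$\boxed{\Psi_n=2\mathcal L_n(x,h,v)-\mathcal L_n(x,h-u,v)+\langle w,r_n(x,h)\rangle-2\|u\|^2-\frac{\|w\|^2}{40K^2}.}\tag{2}$$

We use the coordinates $z=(x,h,v/K)$ and $y=(u/K,w/K^2)$, with domains

$$\mathcal Z=\{z:\|v_k\|\le1\ \forall k\},\qquad\mathcal Y=\{y:\|w_k\|\le5K\ \forall k\}.$$

The reformulated problem is

$$\min_{z\in\mathcal Z}V(z),\qquad V(z)=\max_{y\in\mathcal Y}\frac1N\sum_{n=1}^N\Psi_n(z,y).\tag{3}$$

**Unconstrained Form.** Many minimax algorithms are analyzed without constraints. Under Assumption 3.4 we can remove them. Let

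$$P(a)=\begin{cases}a,&\|a\|\le2,\\(3-e^{2-\|a\|})\,a/\|a\|,&\|a\|>2.\end{cases}$$

Differentiation shows that $\|P(a)\|\le\min\{\|a\|,3\}$, that $\|\nabla P\|\le1$, and that $\nabla P$ is 2-Lipschitz. Put $R=80BK^2$ and $P_R(a)=RP(a/R)$. Modify Eq. (2) as follows.

1. Wherever $v_k$ or $w_k$ multiplies a value of $F_n^{(k)}$, replace it by $P(v_k)$ or $P_R(w_k)$, respectively. Leave the products with $h_k$ and $u_k$ unchanged.
2. Add $\Omega(v)=\frac{7B}{2}\sum_k(\|v_k\|-1)_+^2$.
3. Let $\mathcal Z$ and $\mathcal Y$ be the whole spaces.

**Discussions.** In both forms, $\Psi_n$ is affine in the tuple $(F_n^{(1)},\dots,F_n^{(K)})$. Substituting samples therefore gives an unbiased gradient, even if all levels use the same data point. This gradient requires values and Jacobian-vector products at no more than two points per level. The total dimension is $d_0+4\sum_{k=1}^{K-1}d_k$, whatever the number of workers.

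## 4. Convergence Analysis

### 4.1. Equivalence and Convergence Rates

Let $\mathcal N(z)$ be the normal cone of $\mathcal Z$ at $z$, and let $B_0=\max\{1,\max_{k<K}\|F^{(k)}(0)\|\}$. In the next theorem, $O(\cdot)$ hides only absolute constants.

**Theorem 4.1.** *Under Assumption 3.1, problem (3) has the following properties.*

1. *For every $x$, $\min_{h,v}V=\Phi(x)$, and the only minimizer is $(h^*,v^*)$.*
2. *For every $z\in\mathcal Z$,*
$$\|\nabla\Phi(x)\|\le37\sqrt K\ \operatorname{dist}\big(0,\nabla V(z)+\mathcal N(z)\big).$$
3. *Each $\Psi_n$ is $O(K^2)$-smooth on $\mathcal Z\times\mathcal Y$ and $(K^2/40)$-strongly concave in $y$.*
4. *Under Assumption 3.2, its stochastic gradient has variance $O(K^5\sigma^2)$. Heterogeneity at most $\delta$ implies $\|\nabla\Psi_n-\nabla\Psi\|^2=O(K^5\delta^2)$. Under Assumption 3.3, the stochastic gradient is $O(K^2)$-Lipschitz in root mean square.*
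5. *Both $V(0)-\inf V$ and $V(0)-\Psi(0,0)$ are at most $\Delta':=\Delta+11K^3B_0^2$.*

*If Assumption 3.4 also holds, the same statements are true for the unconstrained form. There the smoothness constants are multiplied by $B$, and the variance and heterogeneity bounds by $B^2$.*

**Remark 4.2.** No parameter of the reformulation depends on $\epsilon$ or $N$. A guarantee for finding stationary points of smooth nonconvex-strongly-concave problems thus transfers to Eq. (1) with the same exponents of $\epsilon$ and $N$. The proof also shows that $x\mapsto(x,h^*,v^*/K)$ is a bijection between the stationary points of $\Phi$ and those of $V$. By item 1, it also matches their local minimizers and their global minimizers.

Our first application is projected gradient descent ascent with the PAGE estimator (Li et al., 2021).

**Corollary 4.3.** *Under Assumptions 3.1–3.3 and arbitrary heterogeneity, for $\epsilon\le1$ this method finds $x$ with $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon^2$ in*

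$$T=O\big(K^3(\Delta'+\sigma)\epsilon^{-2}\big)$$

*rounds. Each worker draws $O\big(T(1+K^3\sigma/(N\epsilon))\big)$ samples per level in expectation.*

These are the exponents of Gao (2024a), now with polynomial constants and no bound on heterogeneity.

The next application uses two published results. Both concern unconstrained problems $\min_z\max_y\frac1N\sum_n\Psi_n$ in which each $\Psi_n$ is smooth and strongly concave in $y$, $V$ is bounded below, and stochastic gradients are unbiased with bounded variance. Both reach $\mathbb E\|\nabla V\|\le\epsilon$. We state them for sufficiently small $\epsilon$ and suppress polynomial factors in the problem constants.

- **Local SGDA** (Sharma et al., 2022). If $\|\nabla\Psi_n-\nabla\Psi\|$ is uniformly bounded, then $O(N^{-1}\epsilon^{-4})$ single-sample steps per worker and $O(\epsilon^{-3})$ rounds suffice.
- **DREAM** (Chen et al., 2024). If the sample functions are uniformly smooth, then $O(\epsilon^{-3})$ samples in total and $\tilde O(\epsilon^{-2}/\sqrt\lambda)$ gossip rounds suffice on a network with spectral gap $\lambda$. If each $\Psi_n$ is an average of $m$ functions, the sample count is $O(Nm+\sqrt{Nm}\,\epsilon^{-2})$.

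**Corollary 4.4.** *Under Assumptions 3.1, 3.2 and 3.4, Local SGDA applied to the unconstrained form reaches $\mathbb E\|\nabla\Phi\|\le\epsilon$ within the bounds above, up to factors polynomial in $K$ and $B$. The same is true of DREAM if the Lipschitz, smoothness and boundedness conditions hold for every sample function. Its finite-sum bound applies when each local level is an average of $m$ functions.*

In particular, plain local descent ascent attains a level-independent rate and linear speedup under heterogeneity. It needs no momentum, minibatches or mean-square smoothness.

The reduction also covers a last level that is itself a maximum.

**Corollary 4.5.** *Let the inner levels satisfy Assumptions 3.1 and 3.4, and let $F^{(K)}(a)=\max_\theta\frac1N\sum_nf_n(a,\theta)$, where each $f_n$ is smooth and strongly concave in $\theta$. Suppose that $F^{(K)}$ and all $f_n(\cdot,\theta)$ are 1-Lipschitz and 1-smooth. In the unconstrained form, replace the two terms involving the last level by*

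$$2f_n(h_{K-1},\theta)-f_n(h_{K-1}-u_{K-1},\theta').$$

*Minimize over $(z,\theta')$ and maximize over $(y,\theta)$. This is a smooth nonconvex-strongly-concave problem. Its primal function $\tilde V$ satisfies $\min_{h,v,\theta'}\tilde V=\Phi(x)$ and $\|\nabla\Phi(x)\|\le C'\|\nabla\tilde V\|$, with $C'$ polynomial in $K$ and the problem constants.*

### 4.2. Proof Sketch

The main task is to exclude spurious stationary points far from $(h^*,v^*)$. The matrix $\nabla_hr$ is block bidiagonal, and its inverse has norm at most $K$. The same is true of its average along any segment, so finite differences are as informative as derivatives.

Stationarity in $h$ bounds $w$, and hence $r$, in terms of $u$. Stationarity in $v$ bounds $u$ in terms of $r$. The weights in Eq. (2) make this loop a contraction, which forces both to be small. Appendices B and C contain the full proofs.

## 5. Conclusion

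One strongly concave maximization absorbs any number of heterogeneous compositional levels, whereas a shared local loss cannot absorb even two. Algorithms for Eq. (1) can therefore be taken from minimax optimization. We have not optimized the powers of $K$, and algorithms that cannot handle constraints require bounded inner levels.

## A. Proof of Theorem 3.6

The notation introduced in this appendix is local to it.

**Configurations.** Let $m=400(q+1)$. Take a graph with a root in layer $0$ and $m$ nodes in each of the layers $1,\dots,m$. Its edge set $E$ consists of all pairs in consecutive layers, directed away from the root.

A *configuration* is a vector $\tau\in\{0,\pm1\}^E$, and an edge $e$ is *live* if $\tau_e=0$. The configuration is *valid* if the live edges form vertex-disjoint directed paths, one of which joins the root to layer $m$. We call this one the *main path*.

**Landscape.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{m^2}$. Assign distinct standard basis vectors $p_\nu$ to the non-root nodes $\nu$, and the vector $0$ to the root. Put $b(t)=\sqrt{1+(t+2)^2}$ and $\chi(y)=(1-16\|y\|^2)_+^3$. Fix smooth scalar functions, independent of $m$, such that:

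- $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,-\frac18]$, and equals $1$ on $[\frac18,\infty)$;
- $D=0$ on $(-\infty,-4]$, $0\le D'\le3$, and $D'=3$ on $[-3,\infty)$;
- $\beta\ge0$ is supported in $[-3,-1]$, with $\beta(-2)>0$ and $|\beta'|\le1$;
- $\omega=0$ on $[0,2]$, $\omega'>0$ on $(2,\infty)$, and $\omega'=1$ on $[3,\infty)$.

For an edge $e=(\nu,\nu')$ from layer $i-1$ to layer $i$, define

$$c_e(t)=p_\nu+\vartheta(t-i+\tfrac12)(p_{\nu'}-p_\nu),$$
$$W_e(x)=[\vartheta(t-i+1)-\vartheta(t-i)]\,D(t)\,\chi(y-c_e(t)).$$

Finally, let

$$U(x)=b(t)+\omega(\|y\|)-\beta(t)\chi(y/20)-(1-\vartheta(t))D(t)\chi(y),\qquad\Phi_\tau=U-\sum_{e\text{ live}}W_e.$$

**Lemma A.1.** *There is an absolute constant $c_0>0$ with the following property. If $\tau$ is valid and $\|\nabla\Phi_\tau(x)\|<c_0$, then some live edge $e$ satisfies $\|\nabla(\Phi_\tau+W_e)(x)\|\ge c_0$. This edge either lies off the main path or is its last edge.*

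*Proof.* First suppose $t\le-1$. Here $\Phi_\tau$ is a fixed function of $(t,\|y\|)$, and we show that it has no critical point.

At $y=0$, its $t$-derivative is $b'-\beta'-D'<0$. At $y\ne0$, its radial derivative is a sum of nonnegative terms, and it vanishes only if $\beta(t)=0$ and $D(t)\chi(y)=0$. A nonnegative differentiable function has zero gradient wherever it vanishes. So in that case the $t$-derivative is $b'(t)$, which is nonzero because $\beta(-2)>0$ forces $t\ne-2$.

The gradient norm is at least $1/2$ when $t\le-4$ or $\|y\|\ge3$. By compactness, it is bounded below by an absolute constant on all of $t\le-1$.

Now suppose $t\ge-1$, so that $0.7\le b'\le1$ and $D\ge6$. Group the terms $W_e$ by live paths, and include the last term of $U$ in the main path. A path from layer $i$ to layer $j$ contributes

$$-\Pi(t)D(t)\chi(y-c(t)),$$

where $c$ concatenates its curves $c_e$ and $\Pi$ is the sum of their cutoffs in $t$. This term is supported in the tube

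$$\{i-\tfrac18\le t\le j+\tfrac18,\ \|y-c(t)\|\le\tfrac14\},$$

and $\Pi=1$ on $[i+\frac18,j-\frac18]$. For the main path, the lower limits on $t$ are absent. Centers of different tubes at the same $t$ are convex combinations of disjoint pairs of basis vectors. They are thus at distance at least $1$, and the tubes are disjoint.

Outside all tubes, $\partial_t\Phi_\tau=b'\ge0.7$. Inside a tube, at a point where $\Pi=1$,

$$\nabla_y\Phi_\tau=-D\nabla\chi,\qquad\partial_t\Phi_\tau+\langle c',\nabla_y\Phi_\tau\rangle=b'-3\chi.$$

Either $|b'-3\chi|\ge0.1$, or $\chi\in[0.2,0.4]$ and $\|\nabla\chi\|$ is bounded below. Since $\|c'\|=O(1)$, the gradient norm has an absolute lower bound in both cases.

The remaining points lie in a tube with $t$ within $1/8$ of an endpoint layer of its path, other than the root. Deleting the edge at that end leaves the point outside all tubes, where the gradient norm is at least $0.7$. ∎

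**Instances.** Fix a smooth radial function $\eta$ with values in $[0,1]$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/3$. Put $\eta_e(x)=\eta(y-c_e(t))$.

Say that $x$ *touches* a node $\nu$ if $\nu$ is the root, or if $\|y\|\le4/3$ and $\langle y,p_\nu\rangle\ge1/6$. A point touches at most 65 nodes. One endpoint of $e$ always has weight at least $1/2$ in $c_e(t)$. Hence $\eta_e$ and $W_e$ vanish near $x$ unless $x$ touches an endpoint of $e$.

For a sign vector $s\in\{\pm1\}^E$, define

$$F_s^{(1)}(x)=a\big(x,(s_e\eta_e(x))_{e\in E}\big),$$
$$F^{(2)}(x',\zeta)=a'\Big[U(x'/a)-\sum_e\cos\Big(\frac{\pi\zeta_e}{2a}\Big)W_e(x'/a)\Big].$$

The instance for $\tau$ has $N=2^{|E|}$ workers. Start from all sign vectors, and overwrite $s_e$ by $\tau_e$ whenever $\tau_e\ne0$. A uniformly chosen worker then has independent signs with means $\tau_e$. Since $\eta_e=1$ on the support of $W_e$, the objective is $\Phi=a'\Phi_\tau$.

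Only $O(m)$ edges matter near any point. The value and first two derivatives are $O(1)$ for $\eta_e$ and $O(m)$ for $W_e$. So the Lipschitz, smoothness and heterogeneity constants of the first level are $O(a\sqrt m)$. The Lipschitz and smoothness constants of the second level are $O(a'm^2/a^2)$, and the initial gap is $O(a'm)$.

Take $a=c_1\delta/\sqrt m$ and $a'=c_1a^2/m^2$ for a small absolute constant $c_1$. Every valid configuration then gives an admissible instance, and $a'=\Omega(\delta^2/q^3)$.

*Proof of Theorem 3.6.* Let $\bar{\mathcal J}_\tau$ be the federated objective for $\tau$. We may assume that it is bounded below for every valid $\tau$. Among the finitely many valid configurations, choose $\tau$ with the smallest infimum $I$. Given $\gamma>0$, choose $z$ with $\bar{\mathcal J}_\tau(z)\le I+\gamma$. We claim that some valid $\tau'$ satisfies

$$\bar{\mathcal J}_{\tau'}(z)\le I+\gamma,\qquad\|\nabla\Phi_{\tau'}(X(z))\|\ge c_0.\tag{4}$$

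If $\tau$ itself does not, let $e$ be the edge given by Lemma A.1 at $X(z)$.

Let $\mathcal T$ be the set of nodes touched by $X(z)$ or by one of the $q$ points associated with $z$. Then $|\mathcal T|\le65(q+1)$, so $m>5|\mathcal T|$. Call an edge *frozen* if it meets $\mathcal T$. Both $\bar{\mathcal J}_\tau(z)$ and $\nabla\Phi_\tau(X(z))$ depend only on the frozen coordinates of $\tau$. In particular, $e$ is frozen.

By linearity in the population, $\bar{\mathcal J}_\tau(z)$ is the average of the values obtained by setting $\tau_e=1$ and $\tau_e=-1$. Choose the sign with the smaller value. Both inequalities in Eq. (4) now hold, and it remains to restore validity without changing a frozen edge.

At most $2|\mathcal T|$ live edges were frozen, so the original main path has an unfrozen edge $(\nu,\nu')$. Keep that path up to $\nu$; this part does not contain $e$. Set every other unfrozen live edge to $1$.

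Each later layer contains at most $5|\mathcal T|<m$ nodes that belong to $\mathcal T$ or meet a remaining live edge. Extend the path from $\nu$ to layer $m$ through other nodes, and make the new edges live. All of them are unfrozen, which proves Eq. (4).

Since $I\le\inf\bar{\mathcal J}_{\tau'}$, the point $z$ is a $\gamma$-minimizer for $\tau'$, while $\|\nabla\Phi(X(z))\|\ge a'c_0$. Let $\gamma\to0$ along a sequence. One of the finitely many configurations $\tau'$ occurs infinitely often, and it gives the required instance. ∎

## B. Proof of Theorem 4.1

Fix $x$ and suppress it from the notation. Write $J_k=\nabla F^{(k)}$, and use the conventions $v_K=1$ and $w_K=0$. Define

$$A(h)=\nabla_hr(h),\qquad s(h)=\nabla_h\mathcal L(h,v),\quad\text{so that}\quad s_k(h)=J_{k+1}(h_k)^Tv_{k+1}-v_k.$$

Any average $\bar A$ of matrices $A(h)$ equals $S-I$, where $S$ is block subdiagonal with $\|S\|\le1$ and $S^{K-1}=0$. Therefore

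$$\|\bar A^{-1}\|\le K,\qquad\|h-h^*\|\le K\|r(h)\|.\tag{5}$$

The second inequality follows by averaging along the segment from $h^*$ to $h$.

**Lemma B.1.** *Suppose $\|v_k\|\le2$ for all $k$. Let $\nu_k=\lambda_kv_k$, where $\lambda_k\ge0$ and $\lambda_k=0$ if $\|v_k\|<1$. Suppose also that*

$$\begin{aligned}
4u&=s(h-u),& w&=20K^2r(h),\\
g_h&=2s(h)-s(h-u)+A(h)^Tw,& g_v&=2r(h)-r(h-u)+\nu.
\end{aligned}\tag{6}$$

*Put $\gamma=5K\|g_v\|+\|g_h\|/4$. Then*

$$\|u\|\le\gamma,\quad\|w\|\le12K\gamma,\quad\|h-h^*\|\le\gamma,\quad\max_k\|v_k+w_k-v_k^*\|\le7\sqrt K\gamma.$$

*Proof.* The map $s$ is 2-Lipschitz, so $\|2s(h)-s(h-u)\|\le8\|u\|$. The equation for $g_h$ and Eq. (5) give

$$\|w\|\le K(8\|u\|+\|g_h\|),\qquad\|r(h)\|\le\frac{8\|u\|+\|g_h\|}{20K}.\tag{7}$$

Let bars denote averages along the segment from $h-u$ to $h$. Define $\bar v_K=1$ and $\bar v_k=\bar J_{k+1}^T\bar v_{k+1}$. Then $\|\bar v_k\|\le1$, and

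$$\bar s=\bar A^T(v-\bar v),\qquad r(h)-r(h-u)=\bar Au.$$

Since $s(h-u)=4u$ and $s$ is 2-Lipschitz, we have $\|\bar s-4u\|\le\|u\|$. Hence

$$\langle\bar s,u\rangle\ge3\|u\|^2,\qquad\|v-\bar v\|\le K\|\bar s\|\le5K\|u\|.$$

Also $\langle v-\bar v,\nu\rangle\ge\sum_k\lambda_k\|v_k\|(\|v_k\|-1)\ge0$. Taking the inner product of $g_v=r(h)+\bar Au+\nu$ with $v-\bar v$ therefore yields

$$3\|u\|^2\le\langle v-\bar v,g_v-r(h)\rangle\le5K\|u\|\big(\|g_v\|+\|r(h)\|\big).$$

By Eq. (7), this implies $3\|u\|\le2\|u\|+\gamma$, that is, $\|u\|\le\gamma$. Since $\|g_h\|\le4\gamma$, Eqs. (5) and (7) give the bounds on $w$ and $h-h^*$.

Finally, put $\hat v=v+w$ and

$$e=s(h)+A(h)^Tw=g_h-s(h)+s(h-u).$$

Then $\|e\|\le6\gamma$ and $\hat v_k=J_{k+1}(h_k)^T\hat v_{k+1}-e_k$. Subtracting the recursion for $v^*$ and using $\|v_{k+1}^*\|\le1$, we get

$$\|\hat v_k-v_k^*\|\le\|\hat v_{k+1}-v_{k+1}^*\|+\|h_k-h_k^*\|+\|e_k\|.$$

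Summing over the levels and applying the Cauchy–Schwarz inequality proves the last bound. ∎

**Lemma B.2.** *Items 3–5 of Theorem 4.1 hold in both forms.*

*Proof. Concavity.* The variables $u$ and $w$ appear in separate terms. The term $-\mathcal L_n(x,h-u,v)$ is at most 3-smooth in $u$ in either form, so $\Psi_n$ is 1-strongly concave in $u$. The quadratic in $w$ has curvature $1/(20K^2)$, and clipping reduces it by at most $2B/R=1/(40K^2)$. In the coordinates $y$, the modulus is thus at least $K^2/40$.

*Smoothness.* Every term involving a level has the form $\langle p(a),F_n^{(k)}(b)\rangle$. Here $a$ is one block of $(z,y)$, and $b$ is a linear function of at most two blocks. Suppose that $\|p\|\le p_0$, that $p$ and $\nabla p$ have Lipschitz constants $p_1$ and $p_2$, and that the linear map has norm at most $\beta$. By the product rule, the term has smoothness at most

$$p_0\beta^2+2p_1\beta+p_2B,$$

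where the last summand is absent if $p$ is linear. The parameters are as follows.

| Term | $p_0$ | $p_1$ | $p_2$, if clipped | $\beta$ |
|---|---|---|---|---|
| with $v_k$, or the last level | $O(1)$ | $O(K)$ | $O(K^2)$ | $2K$ |
| with $w_k$ | $5K$, or $3R$ if clipped | $K^2$ | $2K^4/R$ | $1$ |

The terms without a level are $O(K^2)$-smooth, except for $\Omega$, which is $7BK^2$-smooth. Each block occurs in a bounded number of terms, so the total smoothness is $O(K^2)$ or $O(BK^2)$, respectively. Under Assumption 3.3, the same computation holds for the samples in root mean square.

*Noise.* The gradient is affine in the values and Jacobians of the levels. Each of its $O(K)$ blocks involves a bounded number of them, with coefficients of norm $O(K^2)$ or $O(BK^2)$. This proves the variance and heterogeneity bounds.

*Initial gaps.* We have $\Psi(0,0)=F^{(K)}(0)\le\Phi(0)+KB_0$. Moreover,

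$$\Psi(0,y)-\Psi(0,0)\le\|u\|-2\|u\|^2+\sum_k\Big(B_0\|w_k\|-\frac{\|w_k\|^2}{40K^2}\Big)\le\frac18+10K^3B_0^2.$$

Item 1, whose proof below does not use item 5, gives $\inf V=\inf\Phi$. Item 5 follows. ∎

By strong concavity and Danskin's theorem, the maximizer $y^*(z)$ is unique and $\nabla V(z)=\nabla_z\Psi(z,y^*(z))$. We write an element of $\nabla V(z)+\mathcal N(z)$ as $g=(g_x,g_h,Kg_v)$.

**Lemma B.3.** *In both forms, if $\|g_h\|\le1$ and $\|g_v\|\le1$, then the hypotheses of Lemma B.1 hold at $(z,y^*(z))$, and $g_x=J_1(x)^T(v_1+w_1)$.*

*Proof.* In the constrained form, let $\nu$ be the normal-cone component of $g_v$. Differentiating Eq. (2) gives the formula for $g_x$ and all of Eq. (6) except the equation for $w$. Each block of $2s(h)-s(h-u)$ has norm at most 4, so the equation for $g_h$ gives $\|w_k\|\le\|w_{k+1}\|+5$. Thus $\|w_k\|<5K$. The constraint on $w$ is inactive, and $w=20K^2r(h)$.

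In the unconstrained form, let $\nu=\nabla\Omega(v)$, $h'=h-u$ and $\beta=\max_{k<K}\|v_k\|$. Differentiation gives

$$\begin{aligned}
4u_k&=J_{k+1}(h'_k)^TP(v_{k+1})-v_k,\\
g_{h,k}&=[2J_{k+1}(h_k)-J_{k+1}(h'_k)]^TP(v_{k+1})-v_k+J_{k+1}(h_k)^TP_R(w_{k+1})-w_k,\\
h_k&=\nabla P_R(w_k)^TF^{(k)}(h_{k-1})-w_k/(20K^2),\\
g_{v,k}&=\nabla P(v_k)^T[2F^{(k)}(h_{k-1})-F^{(k)}(h'_{k-1})]-h_k-u_k+\nu_k.
\end{aligned}$$

The first three equations imply, in order,

$$\|u_k\|\le\frac{3+\beta}4,\qquad\|w_k\|\le K(10+\beta),\qquad\|h_k\|\le B+\frac{10+\beta}{40}.$$

The fourth, at an index where $\|v_k\|=\beta$, then gives $7B(\beta-1)\le6B+\beta/3$. Since $B\ge1$, this forces $\beta<2$, and hence $\|w_k\|<12K<2R$. Both clipping maps are therefore the identity near the point in question, and the equations reduce to the required ones. ∎

*Proof of Theorem 4.1.* By Lemma B.2, only items 1 and 2 remain.

For item 2, if $\|g\|>1$ there is nothing to prove, because $\|\nabla\Phi\|\le1$. Otherwise Lemmas B.1 and B.3 apply. Since $\nabla\Phi(x)=J_1(x)^Tv_1^*$, they give

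$$\|\nabla\Phi(x)-g_x\|\le7\sqrt K\big(5K\|g_v\|+\|g_h\|/4\big)\le36\sqrt K\,\|(g_h,Kg_v)\|.$$

Item 2 follows.

For item 1, we first show that $V$ is coercive in $(h,v)$ for fixed $x$. In the constrained form, take $u=0$ and $w_k=5Kr_k/\|r_k\|$, with $w_k=0$ if $r_k=0$. Since $F^{(K)}(h_{K-1})\ge\Phi(x)-\sum_k\|r_k\|$, we obtain

$$V\ge\Phi(x)+(5K-2)\sum_k\|r_k\|-\text{const}.$$

This is coercive by Eq. (5). In the unconstrained form, take $u=0$ and $w=-20K^2h$ to obtain

$$V\ge10K^2\|h\|^2-\|v\|\|h\|-\|h\|+\Omega(v)-\text{const},$$

which is also coercive.

A minimizer over $(h,v)$ therefore exists. At any minimizer we can take $g_h=g_v=0$. Lemmas B.1 and B.3 then give $u=w=0$, $h=h^*$ and $v=v^*$, and at this point $V=\Phi(x)$. ∎

## C. Proofs of the Corollaries

*Proof of Corollary 4.3.* Let $\ell=O(K^2)$ bound the smoothness and the mean-square smoothness in Theorem 4.1. Let $\kappa=40\ell/K^2=O(1)$, and let $\varsigma^2=O(K^5\sigma^2)$ bound the variance. Starting from zero, iterate

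$$z^+=\Pi_{\mathcal Z}(z-\alpha G_z/\ell),\qquad y^+=\Pi_{\mathcal Y}(y+G_y/\ell),\qquad\alpha=1/(7\kappa^2).$$

Initially, and then with probability $p$ in each round, $G$ is the average of $b_1$ fresh stochastic gradients per worker. In the other rounds, add to $G$ the average of $b_2$ same-sample gradient differences per worker, taken between the new and old iterates.

Define

$$M=(\ell/\alpha)^2\|z^+-z\|^2,\qquad D=\ell^2\|y-y^*(z)\|^2,\qquad E=\|G-\nabla\Psi(z,y)\|^2.$$

Strong concavity implies that $y^*$ is $\kappa$-Lipschitz and that $V$ is $2\kappa\ell$-smooth. It also implies that an exact ascent step contracts the distance to $y^*(z)$ by the factor $1-1/\kappa$. Hence

$$\sqrt{D^+}\le(1-1/\kappa)\sqrt D+\sqrt E+\kappa\alpha\sqrt M,\qquad\ell\|y^+-y\|\le2\sqrt D+\sqrt E.$$

Combining these with the descent lemma and the independence of the samples gives

$$\begin{aligned}
V(z^+)&\le V(z)-\frac{\alpha}{4\ell}M+\frac\alpha\ell(D+E),\\
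D^+&\le(1-1/\kappa)D+2\kappa E+2\kappa^3\alpha^2M,\\
\mathbb E[E^+]&\le(1-p)E+\frac{p\varsigma^2}{Nb_1}+\frac{M+8D+2E}{Nb_2},
\end{aligned}$$

where the expectation is conditional on the past. Initially $D\le2\kappa\ell\Delta'$ and $\mathbb E[E]\le\varsigma^2/(Nb_1)$.

Let $\Sigma$ be the expected average of $M+D+E$ over $T\ge1/p$ rounds. Summing the three inequalities and substituting them into one another yields

$$\Sigma\le O\Big(\frac{\ell\Delta'}T+\frac{\varsigma^2}{Nb_1}\Big)+\Big(10\kappa^4\alpha^2+\frac{120\kappa^2}{pNb_2}\Big)\Sigma.$$

For a small absolute constant $c$, choose

$$\epsilon'=\frac{c\epsilon}{\sqrt K},\quad p=\min\Big\{1,\frac{\epsilon'}\varsigma\Big\},\quad b_1=\Big\lceil\frac1{Np^2}\Big\rceil,\quad b_2=\Big\lceil\frac{480\kappa^2}{Np}\Big\rceil,\quad T=\Big\lceil\frac{\ell\Delta'}{\epsilon'^2}+\frac1p\Big\rceil.$$

The coefficient of $\Sigma$ on the right is then below $1/2$, so $\Sigma=O(\epsilon'^2)$.

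The projection step gives $-G_z-(\ell/\alpha)(z^+-z)\in\mathcal N(z^+)$. Consequently,

$$\operatorname{dist}\big(0,\nabla V(z^+)+\mathcal N(z^+)\big)^2=O(M+D+E).$$

Output $z^+$ from a uniformly random round and apply item 2 of Theorem 4.1. Each worker draws $b_1+T(pb_1+b_2)=O\big(T(1+1/(Np))\big)$ samples per level in expectation, and $1/p=O(1+K^3\sigma/\epsilon)$. ∎

*Proof of Corollary 4.4.* Assumptions 3.1 and 3.4 imply heterogeneity at most $2B$. Items 3–5 of Theorem 4.1 therefore verify the hypotheses for Local SGDA. For DREAM, apply item 3 to each sample function as well. In the finite-sum case, use the same index at all levels; since $\Psi_n$ is affine in the levels, it is then an average of $m$ functions. Run either method to accuracy $\epsilon/(37\sqrt K)$ and apply item 2. ∎

*Proof of Corollary 4.5.* The variables $u$, $w$ and $\theta$ occur in separate terms. As in Lemma B.2, the new function is smooth and strongly concave in $(y,\theta)$. It is also $\mu_0$-strongly convex in $\theta'$, where $\mu_0$ is the concavity modulus of the $f_n$.

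The minimax theorem thus gives $\min_{\theta'}\tilde V(z,\theta')=V(z)$, where $V$ is the function of Theorem 4.1 for the last level $F^{(K)}$. Items 1 and 2 apply to it, since they involve only the averaged levels.

The function $\tilde V$ is $\mu_0$-strongly convex in $\theta'$ and $\tilde\ell$-smooth, with $\tilde\ell$ polynomial in $K$ and the problem constants. So $\theta'$ is within $\|\nabla_{\theta'}\tilde V\|/\mu_0$ of its optimal value, and

$$\|\nabla V(z)\|\le(1+\tilde\ell/\mu_0)\,\|\nabla\tilde V(z,\theta')\|.$$

Item 2 of Theorem 4.1 completes the proof. ∎
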